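\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{\bf\large RESPONDENT DRIVEN SAMPLING WITH\\ HIDDEN DIFFERENTIAL RECRUITMENT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study respondent-driven sampling on a graphon when the number of people a participant recruits depends in an unknown way on traits that the survey does not record. The resulting bias can be removed using the recruitment tree, provided everybody has a chance of recruiting two people. A chance of recruiting one is not enough. A corrected clumped graph converges to the graphon in the cut-metric. The minimax error for a population mean from $N$ participants is of order $(\log\log N/\log N)^{3/2}$, and our estimator both attains this rate and is $\sqrt N$-consistent whenever the graphon has finite rank. The proofs use a Stein operator built from siblings and a path expansion of the likelihood.
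\end{abstract}

\section{Introduction}

In Respondent Driven Sampling (RDS), introduced by \citet{Heckathorn1997}, members of a hidden population receive coupons with which to recruit their contacts into a survey. The sample is biased towards people with many contacts, and this is usually corrected by means of reported degrees. It is also biased by \emph{differential recruitment}: some participants recruit more people than others, so that their contacts are over-represented. We use the term in this sense throughout. \citet{Tomas2011} speak of differential recruitment effectiveness.

The effect on the sampled network was described by \citet{Athreya2016}, who modelled the population by a graphon. \citet{Athreya2017} then showed that a single stationary referral chain, after clumping, gives a sparse graph converging to the graphon. They pointed out that differential recruitment biases this construction. They asked for a statistical theory based on multi-type branching processes that would justify, or improve on, the dual-component estimator of \citet{Heckathorn2007}.

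Later work has gone in two directions. \citet{Rohe2019}, \citet{Roch2018} and \citet{Zhang2018} analyse Markov chains indexed by a tree that does not depend on the participants' traits, which excludes differential recruitment. \citet{Fellows2019,Fellows2026} allows it, but, like Heckathorn, models mixing through groups that are observed. Observed covariates also underlie the corrections of \citet{Beaudry2020} and \citet{Reinoso2026} for a preferential choice among contacts, a separate bias that we do not treat. We know of no consistency result when both the network and the number of recruits depend on unrecorded traits. One might expect that none is possible. The contacts of a participant who recruits nobody are missing from the sample, for a reason that is itself unobserved.

We show that the bias can nevertheless be removed, with no model for recruitment and no additional survey questions. The essential requirement is that every participant has a probability, bounded away from zero, of recruiting at least two people. For graphons bounded above and below we recover the clumped graphon, however coarse the clumps are (Theorem~\ref{t1}). We determine the minimax rate for a population mean up to constants (Theorem~\ref{t2}). The same estimator has the parametric rate when the graphon has finite rank, for instance in a block model with an unknown number of unobserved blocks (Theorem~\ref{t3}). Identifiability holds for every connected graphon, and it fails if ``two'' is replaced by ``one'' (Propositions~\ref{p1} and~\ref{p2}).

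The proof uses branching twice. First, two recruits of the same person are independent samples from that person's contacts. We can therefore test whether the mean of a statistic depends on the recruiter's hidden traits. If it does not, then it does not matter who does the recruiting. Second, symmetry of the graphon makes an uncle and a nephew in the tree exchangeable in equilibrium. This gives a supply of statistics with equilibrium mean zero, and a Dirichlet form shows that there are enough of them to cancel all dependence on the recruiter.

Several ingredients have precedents. Reciprocity between observed groups goes back to \citet{Salganik2004}. Our identity is an exchangeable-pair identity in the sense of \citet{Stein1986}, and a form of mass transport; see \citet{Aldous2007} and, for multi-type trees, \citet{Altok2013}. Stein operators are used as control variates by \citet{Oates2017}. Conditionally independent proxies for a hidden variable are used by \citet{Miao2018}, under rank or completeness conditions that are not needed here. The polynomial filters are standard for inverse problems \citep{Engl1996}, and the lower bound uses moment matching as in \citet{Lepski1999}.

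Section~\ref{s2} fixes notation for graphons. Section~\ref{s3} gives the model, the estimators and the theorems, which are proved in Section~\ref{s4}. Section~\ref{s5} discusses general graphons, the need for two recruits and some open problems.

\section{Graphons and referrals}\label{s2}

We need little from the theory of graph limits; see \citet{Borgs2019} for background.

\paragraph{Graphons and weighted graphs.}
A graphon is a symmetric integrable function $\kappa:[0,1]^2\to\IR_+$, and we write $\bar\kappa=\kappa/\norm{\kappa}_1$. It is \emph{connected} if $\int_{A\times A^c}\kappa>0$ whenever $A$ has measure strictly between $0$ and $1$. It has \emph{finite rank} if its integral operator does. A weighted graph $G$ on $[n]=\{1,\dots,n\}$ is a symmetric array of real weights $\beta_{ij}(G)$. We identify it with the step function $\kappa_G$ taking these values on the regular $n\times n$ grid, and put
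\[
 d_\square(G,\kappa)=\sup_{S,T\subseteq[0,1]}\Big|\int_{S\times T}(\kappa_G-\kappa)\Big|.
\]

\paragraph{The referral operator.}
The population is $[0,1]$ with Lebesgue measure, and $x$ has degree $d(x)=\int_0^1\kappa(x,y)dy$. The law of a random contact of $x$ and the corresponding stationary law are
\[
 P(x,dy)=\frac{\kappa(x,y)}{d(x)}dy=k(x,y)\pi(dy),\qquad \pi(dx)=\frac{d(x)}{\norm\kappa_1}dx,
\]
where $k(x,y)=\norm\kappa_1\kappa(x,y)/(d(x)d(y))$. We write $\ip\cdot\cdot$ and $\norm\cdot$ for the inner product and norm of $L^2(\pi)$. The operator $P$ is a self-adjoint contraction on this space. For bounded $f,g,h$,
\begin{equation}\label{targets}
 \iint g(x)h(y)\bar\kappa(x,y)\,dxdy=\ip h{Pg},\qquad \int_0^1f(x)dx=\frac{\pi(f/d)}{\pi(1/d)}.
\end{equation}

\section{Model and main results}\label{s3}

\subsection{Constructing estimators from the recruitment tree}

\paragraph{Branching process representing RDS.}
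Each participant $v$ has a label $X_v\in[0,1]$, which stands for all of their traits and is \emph{not observed}. Wave $0$ consists of one seed, whose label has an arbitrary law. A participant with label $x$ recruits a random number $\xi$ of people, whose law is an unknown measurable function of $x$. Given $\xi$, the recruits have independent labels with law $P(x,\cdot)$, and they continue independently in the same way. We write $\IP_x$ when the seed has label $x$, and put
\[
 b(x)=\IP_x[\xi\ge2].
\]
Let $Z_t$ be the size of wave $t$ and let $N=N_t=Z_0+\dots+Z_t$. We observe the tree up to wave $t$, together with the participants' answers, which are functions of their labels.

\paragraph{Statistics of siblings.}
Let $\tau_v$ be the labelled tree of $v$ and its descendants. A \emph{statistic of depth $\ell$} is a bounded measurable function of waves $0,\dots,\ell$ of a labelled tree. A bounded function on $[0,1]$, evaluated at the root, has depth $0$. If the root of $\tau$ has $\xi\ge2$ recruits, put
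\[
 (F\star G)(\tau)=\frac1{\xi(\xi-1)}\sum_{u\ne v}F(\tau_u)G(\tau_v),
\]
where $u,v$ run over these recruits. Put $(F\star G)(\tau)=0$ if $\xi<2$. This product is commutative but not associative, and we define
\begin{equation}\label{defD}
 \D F=(1\star1)\star F-1\star(1\star F).
\end{equation}
In words, choose two recruits $u,v$ of the root. If $u$ has at least two recruits, compare the value of $F$ at $v$ with its value at a recruit of $u$. The operator $\D$ adds two to the depth, $\D1=0$, and $\norm{\D F}_\infty\le2\norm F_\infty$. If $F$ can be computed from the answers, so can $\D F$. All our estimators are built from the averages
\[
 [F,G]_s=\frac1{Z_s}\sum_{v\text{ in wave }s}(F\star G)(\tau_v).
\]
A ratio with denominator zero is taken to be zero.

\paragraph{The corrected clumped graph.}
For each $n$, let $A_{n,1},\dots,A_{n,n}$ be a measurable partition of $[0,1]$ into clumps. Suppose that each participant reports only their clump. With $T_j$ the Chebyshev polynomials of the first kind, let
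\[
 u_r(z)=\frac{(-1)^rT_{2r+1}(z)}{(2r+1)z}.
\]
This is an even polynomial of degree $2r$. The absolute values of its coefficients sum to at most $3^{2r+1}$, and
\begin{equation}\label{cheb}
 u_r(0)=1,\qquad |u_r(z)|\le1,\qquad |zu_r(z)|\le\frac1{2r+1}\qquad(-1\le z\le1).
\end{equation}
For $t\ge100$ take $r=\lfloor\sqrt t\rfloor$, $s=t-8r-1$, $p(z)=u_r(z/2)$ and $q(z)=(1-p(z))/z$. For a statistic $F$ and bounded functions $g,h$, set
\[
 L_t(F)=\frac{[p(\D)F,1]_s}{[1,1]_s},\qquad
 J(g,h)=1\star\big((q(\D)g)\star h\big)-h\star\big(1\star q(\D)g\big),
\]
and
\[
 B_t(g,h)=L_t(g)L_t(h)+\tfrac12L_t\big(J(g,h)+J(h,g)\big).
\]
The form $B_t$ is bilinear and symmetric, and uses only waves up to $t$. Let $G_{t,n}$ be the weighted graph with $\beta_{ij}(G_{t,n})=B_t(1_{A_{n,i}},1_{A_{n,j}})$.

\paragraph{The corrected mean.}
Now suppose that each participant reports an outcome $f(X_v)\in[0,1]$ and, as is usual in RDS, the degree $d(X_v)$. We wish to estimate $\mu=\int_0^1f(x)dx$. Here the polynomial in $\D$ is chosen from the data.

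Let $g$ be $f/d$ or $1/d$, and let $t\ge4$. For $0\le r\le R:=\lfloor t/4\rfloor$, put $s=s(r)=t-2r-1$ and
\[
 \Phi_{-1}=1,\qquad \Phi_j=4^{-j}\D^jg\quad(0\le j\le r),\qquad \hat\Gamma=\big([\Phi_i,\Phi_j]_s\big)_{-1\le i,j\le r}.
\]
Obtain $\hat\Gamma_+$ by replacing the negative eigenvalues of $\hat\Gamma$ by zero, and let $\hat a$ attain
\begin{equation}\label{ridge}
 V_r=\min\big\{a^\top\hat\Gamma_+a+Z_s^{-1/2}|a|^2:\ a=(a_{-1},\dots,a_r),\ a_0=1\big\}.
\end{equation}
Set $\hat\pi_r(g)=-\hat a_{-1}$. Let $\hat r$ be the first $r$ with $V_r\le Z_{s(r)}^{-1/4}$, or $R$ if there is none, and put $\hat\pi(g)=\hat\pi_{\hat r}(g)$. Our estimator $\hat\mu_t$ is the point of $[0,1]$ nearest to $\hat\pi(f/d)/\hat\pi(1/d)$. It requires no knowledge of any parameter of the model.

\subsection{Main results}

Fix $0<\delta\le1/4$. Our assumptions concern the graphon and the recruitment law.
\begin{description}
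\item[\hskip2em Assumption (K).] $\delta\le\kappa(x,y)\le1$ for all $x,y$.
\item[\hskip2em Assumption (R1).] $b(x)\ge\delta$ for all $x$.
\item[\hskip2em Assumption (R2).] $\IE_x\xi^2\le1/\delta$ for all $x$, and the process survives with probability at least $\delta$ when the seed has law $\pi$.
\end{description}
Up to scaling and the value of $\delta$, (K) is Assumption (K1) of \citet{Athreya2017} with a bounded majorant. No smoothness is assumed of $\kappa$, of $f$ or of the recruitment law, and participants may recruit nobody.

\begin{theorem}\label{t1}
Assume (K), (R1) and (R2), and let $\alpha>0$. Almost surely on the event of survival,
\[
 \lim_{t\to\infty}\ \max_{n^{1+\alpha}\le N}\ \max_{S,T\subseteq[n]}\bigg|\sum_{i\in S,\,j\in T}\Big(\beta_{ij}(G_{t,n})-\int_{A_{n,i}\times A_{n,j}}\bar\kappa\Big)\bigg|=0.
\]
In particular, if the clumps are consecutive intervals of length $1/n$, and $n=n(t)\to\infty$ with $n^{1+\alpha}\le N$, then $d_\square(n^2G_{t,n},\bar\kappa)\to0$ almost surely on survival.
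\end{theorem}

The first assertion includes a fixed partition, such as infected and uninfected, that may say little about who recruits.

For the next result, let $\mathcal M_\delta$ be the set of all models, consisting of a graphon, a recruitment law, a seed law and an outcome $f$, that satisfy the three assumptions.

\begin{theorem}\label{t2}
There are $c,C>0$, depending only on $\delta$, such that for all $t\ge4$,
\[
 c\Big(\frac{\log t}t\Big)^{3/2}\le\inf_{\tilde\mu}\sup_{\mathcal M_\delta}\IE\big[|\tilde\mu-\mu|\bigm|Z_t>0\big]
 \le\sup_{\mathcal M_\delta}\IE\big[|\hat\mu_t-\mu|\bigm|Z_t>0\big]\le C\Big(\frac{\log t}t\Big)^{3/2}.
\]
The infimum is over all estimators based on the tree, outcomes and degrees up to wave $t$. The lower bound already holds for block models with constant degree, two coupons, a binary outcome and a seed with law $\pi$.
\end{theorem}

On survival $\log N$ is of order $t$, by Lemma~\ref{l3}, so the rate is $(\log\log N/\log N)^{3/2}$. The least favourable models have a rank that grows with $t$. For a fixed model of finite rank, the same estimator does much better.

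\begin{theorem}\label{t3}
Assume (K), (R1) and (R2), and let $\kappa$ have finite rank. Conditionally on survival, the sequence $\sqrt{N_t}\,(\hat\mu_t-\mu)$ is tight.
\end{theorem}

This covers stochastic block models and their degree-corrected and mixed-membership versions. Neither the outcome nor the recruitment law has to be constant on blocks.

\section{Proofs of the main results}\label{s4}

The three assumptions are in force throughout this section. Positive constants $c,C$ depend only on $\delta$ and may change from line to line. We first describe the action of $\D$ on conditional means, and then control the sampling error. This gives Theorems~\ref{t1} and~\ref{t3} and the upper bound in Theorem~\ref{t2}. The lower bound needs a separate construction.

\subsection{Removing the bias}

For a statistic $F$, let
\[
 e_F(x)=\IE_xF,\qquad m_F=Pe_F.
\]
Thus $m_F(x)$ is the mean of $F$ at a recruit of $x$. Since siblings have independent subtrees given their recruiter's label,
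\begin{equation}\label{prod}
 e_{F\star G}=b\,m_Fm_G.
\end{equation}
It follows from \eqref{defD} that
\begin{equation}\label{stein}
 e_{\D F}=\Delta m_F,\qquad\text{where}\quad \Delta g=b\,(Pb)\,g-b\,P(bg).
\end{equation}
By symmetry of $k$,
\begin{equation}\label{dir}
 \ip h{\Delta g}=\frac12\iint b(x)b(y)k(x,y)\big(g(x)-g(y)\big)\big(h(x)-h(y)\big)\pi(dx)\pi(dy).
\end{equation}
So the observable operator $\D$ acts on the hidden labels through a graph Laplacian. The first lemma uses this to make $m_F$ almost constant.

\begin{lemma}\label{l1}
There is a self-adjoint operator $K$, with eigenvalues $\lambda_i\in[-2,2]$ satisfying $\sum_i\lambda_i^2\le4\delta^{-4}$, such that for every real polynomial $p$ and every statistic $F$,
\[
 \norm{m_{p(\D)F}-p(0)\pi(e_F)}\le\delta^{-4}\norm{e_F}\,\sup_i|\lambda_ip(\lambda_i)|.
\]
If $\kappa$ has finite rank, so does $K$.
\end{lemma}

\begin{proof}
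By (K), $\delta^2\le k\le\delta^{-2}$. By \eqref{dir}, $\Delta$ is self-adjoint and $\Delta1=0$. Hence $\Delta$, like $P$, preserves the space $L^2_0$ of functions with $\pi$-mean zero. For $g\in L_0^2$, \eqref{dir} and (R1) give
\[
 \delta^4\norm g^2\le\ip g{\Delta g}\le\ip g{(I-P)g}\le2\norm g^2.
\]
Define $K=\Delta^{1/2}P\Delta^{1/2}$ on $L^2_0$. Its operator norm is at most $2$, its Hilbert--Schmidt norm is at most $2\delta^{-2}$, and its rank is at most that of $P$. By \eqref{stein}, $m_{\D^jF}=(P\Delta)^jPe_F$. On $L_0^2$ we have $(P\Delta)^jP=\Delta^{-1/2}K^{j+1}\Delta^{-1/2}$. Therefore
\[
 m_{p(\D)F}=p(0)\pi(e_F)+\Delta^{-1/2}Kp(K)\Delta^{-1/2}\big(e_F-\pi(e_F)\big),
\]
and the spectral theorem gives the bound.
\end{proof}

The second lemma concerns the averages over a wave. We do not need the labels in a wave to approach any limiting distribution. Let $\cF_s$ be generated by the shape of the tree up to wave $s$ and the labels up to wave $s-1$.

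\begin{lemma}\label{l2}
Let $s\ge1$. Given $\cF_s$, on $\{Z_s>0\}$, the quantity $[F,G]_s$ is an average of $Z_s$ independent variables bounded by $\norm F_\infty\norm G_\infty$, and
\[
 \IE\big[[F,G]_s\bigm|\cF_s\big]=\pi(h_s\,m_Fm_G).
\]
Here $h_s$ is an $\cF_s$-measurable function that does not depend on $F$ or $G$, and $\delta^3\le h_s\le\delta^{-2}$.
\end{lemma}

\begin{proof}
Let $v'$ be the recruiter of $v$. Given $\cF_s$, the trees $\tau_v$ in wave $s$ are independent, and $X_v$ has density $k(X_{v'},\cdot)$ with respect to $\pi$. Apply \eqref{prod} and take $h_s=b\,Z_s^{-1}\sum_vk(X_{v'},\cdot)$.
\end{proof}

The third lemma says that a surviving process grows exponentially, uniformly over the model.

\begin{lemma}\label{l3}
For every seed law and every $j$,
\begin{equation}\label{growth}
 \IP[Z_j>0]\ge\delta^4,\qquad \IE[Z_j^{-1};Z_j>0]\le4e^{-cj}.
\end{equation}
Almost surely on survival, $Z_j\ge e^{cj}$, $Z_{j+1}\le CZ_j$ and $N_j\le CZ_j$ for all large $j$.
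\end{lemma}

\begin{proof}
For $g:[0,1]\to[0,1]$, let $\Psi g(x)=1-\IE_x(1-Pg(x))^\xi$. The map $\Psi$ is monotone, and $\Psi^ju(x)=1-\IE_x(1-u)^{Z_j}$ for constants $u\in(0,1]$. Put $g_j(x)=\Psi^j1(x)=\IP_x[Z_j>0]$. By (R2), $Pg_j\ge\delta^2\pi(g_j)\ge\delta^3$. Hence $g_{j+1}\ge bPg_j\ge\delta^4$.

If $B$ is binomial with parameters $\xi$ and $y$, where $\xi$ is fixed, then
\[
 1-(1-uy)^\xi=\IE[1-(1-u)^B]\ge u\,\IP[B\ge1]+u(1-u)\IP[B\ge2],
\]
and $\IP[B\ge2]\ge y^2$ when $\xi\ge2$. Consequently
\[
 \Psi(ug_j)\ge ug_{j+1}+\delta^7u(1-u)\ge\big(u+\delta^7u(1-u)\big)g_{j+1}.
\]
Thus $\Psi^ju\ge v_jg_j$, where $v_0=u$ and $v_{j+1}=v_j+\delta^7v_j(1-v_j)$. Each step of this recursion divides $(1-v_j)/v_j$ by at least $1+\delta^7$. Therefore
\[
 \IE_x[(1-u)^{Z_j};Z_j>0]=g_j(x)-\Psi^ju(x)\le1-v_j\le\min\{1,u^{-1}(1+\delta^7)^{-j}\}.
\]
The minimum is at most $u^{-1/2}(1+\delta^7)^{-j/2}$. Integrating over $u$ and using $1/Z_j\le2/(Z_j+1)$ proves \eqref{growth}.

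The bound $Z_j\ge e^{cj}$, with a smaller $c$, follows from Markov's inequality and Borel--Cantelli. By \eqref{growth} and Cauchy--Schwarz, there is $\ell=\ell(\delta)$ with $\IE_xZ_\ell\ge3$ for all $x$. Given the labels in wave $j$, both $Z_{j+1}$ and $Z_{j+\ell}$ are sums of $Z_j$ independent variables with bounded second moments. By Chebyshev's inequality,
\[
 Z_{j+1}\le CZ_j\quad\text{and}\quad Z_{j+\ell}\ge2Z_j
\]
hold except with conditional probability $C/Z_j$. By \eqref{growth}, they hold for all large $j$ almost surely on survival. For large $j$ they give $Z_{j-i}\le C^\ell Z_{j-\ell}\le C^\ell Z_j$ when $0\le i<\ell$. Summing a geometric series over blocks of $\ell$ waves then gives $N_j\le CZ_j$ for all large $j$.
\end{proof}

These three lemmas suffice for the clumped graph.

\begin{proof}[Proof of Theorem~\ref{t1}]
Take $r,s,p,q$ as in the definition of $G_{t,n}$. On $[-2,2]$ we have $|zp(z)|\le1/r$ and $|zq(z)|\le2$, and $q(0)=0$ because $p$ is even. Let $g,h$ be indicators, and write $H=q(\D)g$ and $J=J(g,h)$. Lemma~\ref{l1} gives $\norm{m_H}\le C$. By \eqref{prod},
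\[
 e_J=b\,P(b\,m_Hm_h)-b\,m_hP(b\,m_H),
\]
so $\norm{e_J}\le C$. Since $P$ is self-adjoint and $\D H=g-p(\D)g$, another application of Lemma~\ref{l1} gives
\begin{equation}\label{edge}
 \pi(e_J)=\ip{m_h}{\Delta m_H}=\ip h{m_{\D H}}=\ip h{Pg}-\pi(g)\pi(h)+O(1/r),
\end{equation}
uniformly in $g$ and $h$.

Fix $\theta\in(1/(1+\alpha),1)$. Let $\mathcal C$ consist of all statistics $g$ and $J(g,h)$, where $g,h$ are indicators of unions of clumps from the same partition, with $n\le Z_s^\theta$. This family is $\cF_s$-measurable, contains $1$, and has at most $4^{Z_s^\theta+1}$ members. For $F\in\mathcal C$ we have $\norm{p(\D)F}_\infty\le C^r$. By Lemma~\ref{l2} and Hoeffding's inequality, the conditional probability that
\[
 \big|[p(\D)F,1]_s-\pi(h_sm_{p(\D)F})\big|>1/r\quad\text{for some }F\in\mathcal C
\]
is at most $2\cdot4^{Z_s^\theta+1}\exp(-C^{-r}Z_s)$. On $\{Z_s\ge e^{cs}\}$ this is less than $t^{-2}$ for large $t$. By Lemma~\ref{l3} and Borel--Cantelli, almost surely on survival, such a deviation occurs for only finitely many $t$.

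For all other $t$, Lemma~\ref{l1} gives $[p(\D)F,1]_s=\pi(h_s)\pi(e_F)+O(1/r)$ on $\mathcal C$. The case $F=1$ is the denominator of $L_t$, and $\pi(h_s)\ge\delta^3$. Hence $L_t(F)=\pi(e_F)+O(1/r)$ for large $t$, and \eqref{edge} yields
\[
 B_t(g,h)=\ip h{Pg}+O(1/r)
\]
uniformly over these $g,h$. By Lemma~\ref{l3}, eventually $N\le C^rZ_s$ and $r=o(\log Z_s)$, so $N^{1/(1+\alpha)}\le Z_s^\theta$. Bilinearity and \eqref{targets} now give the first assertion. The second follows because the cut-norm of a step function is attained on unions of steps, and the averages of $\bar\kappa$ over the $n\times n$ grid converge to $\bar\kappa$ in $L_1$.
\end{proof}

We turn to $\hat\mu_t$. Since $\pi(1/d)=1/\norm\kappa_1\ge1$ and $\mu,\hat\mu_t\in[0,1]$,
\begin{equation}\label{ratio}
 |\hat\mu_t-\mu|\le2|\hat\pi(f/d)-\pi(f/d)|+2|\hat\pi(1/d)-\pi(1/d)|.
\end{equation}
To see this, distinguish whether or not $\hat\pi(1/d)\ge1/2$. It therefore suffices to study $\hat\pi(g)$ for $\norm g_\infty\le1/\delta$. In the notation of \eqref{ridge}, put
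\[
 \eps=Z_s^{-1/2},\qquad \Gamma=\IE[\hat\Gamma\mid\cF_s],\qquad \Xi_r=\eps^{-1}\norm{\hat\Gamma_+-\Gamma}_{\rm F},\qquad m_a=\sum_{j=-1}^ra_jm_{\Phi_j},
\]
where $\norm\cdot_{\rm F}$ is the Frobenius norm. By Lemma~\ref{l2},
\begin{equation}\label{gram}
 \delta^3\norm{m_a}^2\le a^\top\Gamma a\le\delta^{-2}\norm{m_a}^2.
\end{equation}
The next lemma compares the polynomial chosen by the data with any other.

\begin{lemma}\label{l4}
On $\{Z_s>0\}$ we have $\IE[\Xi_r^2\mid\cF_s]\le C$. Moreover, for every $a$ with $a_0=1$,
\[
 |\hat\pi_r(g)-\pi(g)|^2\le\norm{m_{\hat a}}^2\le C(1+\Xi_r)V_r,\qquad
 V_r\le(1+\Xi_r)\big(C\norm{m_a}^2+\eps|a|^2\big).
\]
\end{lemma}

\begin{proof}
We have $\sum_j\norm{\Phi_j}_\infty^2\le C$, so Lemma~\ref{l2} gives $\IE[\norm{\hat\Gamma-\Gamma}_{\rm F}^2\mid\cF_s]\le C\eps^2$. The matrix $\hat\Gamma_+$ is the projection of $\hat\Gamma$ onto the convex cone of positive semi-definite matrices. This cone contains $\Gamma$, so the projection does not increase the error.

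Let $Q(a)=a^\top\Gamma a+\eps|a|^2$, and let $\hat Q$ be the objective in \eqref{ridge}. Then $|Q(a)-\hat Q(a)|\le\Xi_r\eps|a|^2$, so each of $Q$ and $\hat Q$ is at most $1+\Xi_r$ times the other. With \eqref{gram}, this gives the two inequalities involving $V_r$. Finally, $\pi(m_{\D F})=0$ for every $F$, by \eqref{stein} and \eqref{dir}. Hence $\pi(m_{\hat a})=\pi(g)-\hat\pi_r(g)$.
\end{proof}

To a polynomial $p(z)=\sum_jp_jz^j$ with $p(0)=1$ and degree at most $r$, associate the vector $a(p)=(-\pi(g),p_0,4p_1,\dots,4^rp_r)$. Then $m_{a(p)}=m_{p(\D)g}-\pi(g)$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{t2}]
We may assume that $t$ is large. Let $1\le\ell\le R/4$ and $\sigma=2\delta^{-2}\ell^{-1/2}$. By Lemma~\ref{l1}, at most $\ell$ eigenvalues of $K$ exceed $\sigma$ in absolute value. Put
\[
 p(z)=u_\ell(z/\sigma)\prod_{i:|\lambda_i|>\sigma}(1-z^2/\lambda_i^2).
\]
This polynomial has degree at most $4\ell$ and vanishes at the large eigenvalues. At the others, \eqref{cheb} gives $|\lambda_ip(\lambda_i)|\le\sigma/(2\ell+1)$. Thus $\norm{m_{a(p)}}\le C\ell^{-3/2}$. Since $\sigma^{-2}\le\ell$,
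\[
 |a(p)|\le\delta^{-1}+3^{2\ell+1}(16\ell)^\ell(1+16\ell)^\ell\le(C\ell)^{2\ell}.
\]
If $\hat r<R$, then $V_{\hat r}\le Z_{s(\hat r)}^{-1/4}$. So in all cases Lemma~\ref{l4} gives
\[
 |\hat\pi(g)-\pi(g)|\le C\sum_{r<R}(1+\Xi_r)Z_{s(r)}^{-1/8}+C(1+\Xi_R)\big(\ell^{-3/2}+(C\ell)^{2\ell}Z_{s(R)}^{-1/4}\big).
\]
In each term, enlarge $\{Z_t>0\}$ to $\{Z_{s(r)}>0\}$ and condition on $\cF_{s(r)}$. As $s(r)\ge t/2-1$, Jensen's inequality and \eqref{growth} give
\[
 \IE\big[|\hat\pi(g)-\pi(g)|\bigm|Z_t>0\big]\le C\ell^{-3/2}+C\big(t+(C\ell)^{2\ell}\big)e^{-ct}.
\]
Take $\ell=\lfloor c't/\log t\rfloor$ with $c'=c'(\delta)$ small enough, and use \eqref{ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
All stochastic orders below are conditional on survival and may depend on the model. Since $K$ has finite rank, $p(z)=\prod_{\lambda_i\ne0}(1-z/\lambda_i)$ is a polynomial, and $m_{a(p)}=0$ by Lemma~\ref{l1}. Let $r_*$ be the least $r$ for which some vector $a^*$ has $a_0^*=1$ and $m_{a^*}=0$ in $L^2(\pi)$. For each fixed $r$, Lemma~\ref{l4} gives $\Xi_r=O_\IP(1)$.

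If $r<r_*$, the finite-dimensional affine space $\{m_a:a_0=1\}$ has positive distance from zero. Hence $1/V_r=O_\IP(1)$ by Lemma~\ref{l4}. If $r=r_*$, the same lemma gives $V_r=O_\IP(\eps)$. Therefore $\hat r=r_*$ with probability tending to one.

Now fix $r=r_*$. From $\eps|\hat a|^2\le V_r$ we get $|\hat a|=O_\IP(1)$. The Lagrange condition for \eqref{ridge} says that $(\hat\Gamma_++\eps I)\hat a$ equals $V_r$ in coordinate $0$ and vanishes elsewhere. Thus
\[
 |\Gamma\hat a|\le V_r+(1+\Xi_r)\eps|\hat a|=O_\IP(\eps).
\]
By \eqref{gram}, $\Gamma$ has the same kernel as the deterministic Gram matrix of the $m_{\Phi_j}$, and its non-zero eigenvalues are at least some deterministic $\lambda_*>0$. Hence $\hat a^\top\Gamma\hat a\le|\Gamma\hat a|^2/\lambda_*=O_\IP(\eps^2)$. By \eqref{gram} and Lemma~\ref{l4}, $\hat\pi_r(g)-\pi(g)=O_\IP(\eps)$. Finally, Lemma~\ref{l3} gives $N\le C^{2r_*+2}Z_s$ for large $t$, and \eqref{ratio} finishes the proof.
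\end{proof}

\subsection{The lower bound}

Two people who recruit nobody are never adjacent in the tree. We shall express the likelihood through paths between leaves, which therefore all have length at least two, and arrange for $\mu-1/2$ to be proportional to the weight of a path of length one. The following lemma provides a kernel for which this weight does not vanish, although those of the next $n-1$ lengths do. Put $\eta=1/100$.

\begin{lemma}\label{l5}
For every $n\ge3$ there is a finite probability space $(\Omega,\rho)$ with a measure-preserving involution, together with odd functions $\zeta,h$ and a symmetric kernel $\Lambda$ that is odd in each variable, such that $|\zeta|\le\eta$, $|h|\le3\eta$ and $|\Lambda|\le2\eta$. As an operator on $L^2(\rho)$, $\Lambda$ has norm at most $\eta/\sqrt n$, and
\begin{equation}\label{match}
 \ip\zeta{\Lambda h}_\rho=\frac{\eta^3}{n\sqrt{2n+2}},\qquad \ip\zeta{\Lambda^lh}_\rho=0\quad(2\le l\le n).
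\end{equation}
\end{lemma}

\begin{proof}
Bernstein's inequality states that $|q'(0)|\le n\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $n$. By the separation theorem, $(1/n,0,\dots,0)$ therefore lies in the convex hull of the points $\pm(z,z^2,\dots,z^n)$ with $|z|\le1$. By Carath\'eodory's theorem, there are $z_0,\dots,z_n\in[-1,1]$ and real $a_0,\dots,a_n$ such that
\[
 \sum_j|a_j|=1,\qquad \sum_ja_jz_j=\frac1n,\qquad \sum_ja_jz_j^l=0\quad(2\le l\le n).
\]
Put $p_j=|a_j|/2+1/(2n+2)$ and $\theta_j=\eta z_j/\sqrt{2n+2}$, so that $|\theta_j|\le\eta\sqrt{p_j}$.

Let $\omega=(I,\sigma_*,\sigma_0,\dots,\sigma_n)$ have independent coordinates, where $I$ has law $(p_j)$ and the others are fair signs. The involution reverses all the signs. The functions $\varphi_j=\sigma_*1_{\{I=j\}}/\sqrt{p_j}$ and $\sigma_j$, $0\le j\le n$, are odd and together form an orthonormal system. Define
\[
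 \Lambda=\sum_j\theta_j(\varphi_j\otimes\sigma_j+\sigma_j\otimes\varphi_j),\qquad \zeta=\eta\sigma_*,\qquad
 h=\eta\operatorname{Im}\prod_j\Big(1+\mathrm i\,\frac{a_j\sigma_j}{\sqrt{p_j}}\Big).
\]
At each point only one $\varphi_j$ is non-zero, so $|\Lambda|\le2\eta$. The operator norm is $\max_j|\theta_j|$. The function $h$ is odd, and $|h|\le e\eta$ because $\sum_ja_j^2/p_j\le2$.

We have $\zeta=\eta\sum_j\sqrt{p_j}\varphi_j$, while $\ip h{\sigma_j}_\rho=\eta a_j/\sqrt{p_j}$ and $\ip h{\varphi_j}_\rho=0$. Also $\Lambda\varphi_j=\theta_j\sigma_j$ and $\Lambda\sigma_j=\theta_j\varphi_j$. Hence $\ip\zeta{\Lambda^lh}_\rho$ is $\eta^2\sum_ja_j\theta_j^l$ for odd $l$ and zero for even $l$, which gives \eqref{match}.
\end{proof}

We build a block model from these objects. Put
\[
 w=1+\Lambda\zeta,\qquad \gamma=\tfrac54+\norm{\Lambda\zeta}_\rho^2,\qquad g=4(\gamma\zeta-2\Lambda\zeta),
\]
so that $|w-1|\le2\eta^2$ and $|g|\le6\eta$. Since $\Lambda$ annihilates even functions,
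\begin{equation}\label{fix}
 \int\big(1+\Lambda(\cdot,\omega')\big)\big(w^2+\tfrac14(1+g)\big)(\omega')\rho(d\omega')=\gamma+\Lambda\big(2\Lambda\zeta+\tfrac14g\big)=\gamma w.
\end{equation}
The blocks are indexed by $(\omega,y)\in\Omega\times\{-1,1\}$. Their lengths and the values of the graphon are
\[
 \pi(\omega,y)=\frac{\rho(\omega)w(\omega)}{2M}\Big(w^2+\tfrac14(1+g+yh)\Big)(\omega),\qquad
 \kappa\big((\omega,y),(\omega',y')\big)=\frac{1+\Lambda(\omega,\omega')}{2w(\omega)w(\omega')},
\]
where $M\le2$ is the normalising constant. By \eqref{fix}, every degree equals $\gamma/(2M)$, so $\pi$ is indeed the stationary law. A participant in block $(\omega,y)$ recruits two people with probability
\[
 b(\omega,y)=\frac{w^2}{w^2+\frac14(1+g+yh)}(\omega)\ge\frac34,
\]
and otherwise nobody. The seed has law $\pi$. The survival probability is at least $2/3$, and the three assumptions hold with $\delta=1/4$.

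We compare the two outcomes $f_\pm=(1\pm y)/2$ on this one network. Their means satisfy
\begin{equation}\label{gap}
 \mu_+-\mu_-=\sum_{\omega,y}y\,\pi(\omega,y)=\frac{\ip wh_\rho}{4M}=\frac{\ip\zeta{\Lambda h}_\rho}{4M}\ge cn^{-3/2}.
\end{equation}
The last lemma shows that the two cases are hard to tell apart. Its induction is the standard one for polymer partition functions; see \citet{Scott2005}.

\begin{lemma}\label{l6}
Let $t\ge1$. Reveal the tree up to wave $t+1$ and the outcomes up to wave $t$. For every possible such data set with $Z_t>0$, the probabilities $\IP_\pm$ under $f_\pm$ satisfy
\[
 |\log(\IP_+/\IP_-)|\le2^{t+2}n^{-n/2}.
\]
\end{lemma}

\begin{proof}
A given recruit of someone in block $(\omega,y)$ belongs to block $(\omega',y')$ and goes on to recruit, or respectively does not recruit, with probability
\[
 \frac{(1+\Lambda(\omega,\omega'))\rho(\omega')}{2\gamma\,w(\omega)}\,w(\omega')^2,\qquad
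 \frac{(1+\Lambda(\omega,\omega'))\rho(\omega')}{2\gamma\,w(\omega)}\,\frac{(1+g+y'h)(\omega')}4.
\]
The seed recruits, and contributes $\rho(\omega)w(\omega)^3/(2M)$. When these terms are multiplied, all factors of $w$ cancel except for one at the seed and two at each recruiter in wave $t$. Write each remaining factor as
\[
 w(\omega)=\int(1+\Lambda(\omega,\omega'))(1+\zeta(\omega'))\rho(d\omega').
\]
Accordingly, let $T$ be the revealed tree with one extra leaf attached to the seed. Put $\chi_v=\zeta$ at this leaf and in wave $t+1$, and $\chi_v=g+y_vh$ at the other leaves. Up to a factor depending only on the shape of $T$, the probability of the data is
\[
 Y=\int\prod_{\text{edges }uv}\big(1+\Lambda(\omega_u,\omega_v)\big)\prod_{\text{leaves }v}\big(1+\chi_v(\omega_v)\big)\prod_{v\in T}\rho(d\omega_v).
\]
Passing from $f_+$ to $f_-$ reverses all the $y_v$.

Every vertex of $T$ has degree $1$ or $3$, no two leaves are adjacent, and $|T|\le2^{t+2}$. Expand the products. A term vanishes unless each vertex carries an even number of odd factors, and that number must then be $0$ or $2$. Hence $Y$ is a sum over families of vertex-disjoint paths between distinct leaves, each family contributing the product of its path weights. A path $\mathfrak p$ with $l\ge2$ edges and ends $u,v$ has weight
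\[
 W(\mathfrak p)=\ip{\chi_u}{\Lambda^l\chi_v}_\rho,\qquad |W(\mathfrak p)|\le(\eta/\sqrt n)^l.
\]
Reversing the $y_v$ affects only the terms $\ip\zeta{\Lambda^lh}_\rho$ and $\ip g{\Lambda^lh}_\rho$. Since $g$ is a combination of $\zeta$ and $\Lambda\zeta$, these vanish for $2\le l<n$ by \eqref{match}.

Interpolate linearly between the two systems of weights, with parameter $x\in[0,1]$. The bound on $|W|$ continues to hold. For a set $U$ of vertices, let $Y(U)$ be the sum restricted to families inside $U$, so that $Y(\emptyset)=1$. We claim that
\begin{equation}\label{poly}
 Y(U)\ge\tfrac12Y(U\setminus v)>0\qquad(v\in U).
\end{equation}
Indeed,
\[
 Y(U)=Y(U\setminus v)+\sum_{\mathfrak p:\,v\in\mathfrak p\subseteq U}W(\mathfrak p)Y(U\setminus\mathfrak p).
\]
At most $(l+1)3^l\le6^l$ paths with $l$ edges contain $v$. By induction on $|U|$, each satisfies $0<Y(U\setminus\mathfrak p)\le2^lY(U\setminus v)$. As $\sum_{l\ge2}(12\eta)^l<1/2$, the claim follows.

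The partial derivative of $Y(T)$ with respect to $W(\mathfrak p)$ is $Y(T\setminus\mathfrak p)$, which is at most $2^{l+1}Y(T)$ by \eqref{poly}. Therefore
\[
 \Big|\frac d{dx}\log Y(T)\Big|\le|T|\sum_{l\ge n}6^l\cdot2(\eta/\sqrt n)^l\cdot2^{l+1}\le|T|\,n^{-n/2}.
\]
Integrating over $x$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t2}]
Let $n$ be the least integer with $n^{n/2}\ge2^{t+2}$. Then $3\le n\le Ct/\log t$. The degrees and the law of the tree are the same in the two models. By Lemma~\ref{l6}, given $Z_t>0$, the likelihood ratio of the data lies in $[e^{-1},e]$. For any estimator, the triangle inequality gives
\[
 \IE_+\big[|\tilde\mu-\mu_+|\bigm|Z_t>0\big]+\IE_-\big[|\tilde\mu-\mu_-|\bigm|Z_t>0\big]\ge e^{-1}(\mu_+-\mu_-).
\]
Now apply \eqref{gap}.
\end{proof}

\section{Discussion}\label{s5}

We end by examining which assumptions are needed for identifiability, and what this means for RDS.

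\paragraph{General graphons.}
Assumptions (K) and (R2) serve to obtain estimates from a single tree. The law of the tree determines the population without them.

\begin{proposition}\label{p1}
Consider two models, each with a connected graphon, with $\inf b>0$, and with a seed whose density with respect to $\pi$ is bounded away from zero and infinity. If the trees marked with the participants' answers have the same law, then the answer of an individual with law $\pi$ has the same distribution in both models. In particular, if outcomes and degrees are reported, the two models have the same $\mu$.
\end{proposition}

\begin{proof}
The identities \eqref{prod}--\eqref{dir} remain valid. In the first model, let $\mathcal H$ be the closure in $L^2(\pi)$ of the functions $m_F$, where $F$ ranges over statistics that can be computed from the answers. This space contains $1$ and lies in the closure of the range of $P$. It is preserved by $g\mapsto P(bg)$, because $P(bm_F)=m_{1\star F}$.

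We claim that $1$ and the functions $m_{\D F}$ span a dense subspace of $\mathcal H$. Suppose that $g\in\mathcal H$ is orthogonal to them in the equivalent inner product of $L^2(b\,d\pi)$, and put $u=P(bg)\in\mathcal H$. Then $\ip u{\Delta m_F}=0$ for all $F$, so $\ip u{\Delta u}=0$. By \eqref{dir} and connectedness, $u$ is constant, and its value is $\pi(bg)=0$. Thus $bg$ is orthogonal to the range of $P$, and hence to $g$. So $g=0$, proving the claim.

Given a bounded function $f$ of the answer, we can therefore find statistics $H_j=f-\theta_j-\D F_j$, with $\theta_j\in\IR$, such that $\norm{m_{H_j}}\to0$ in the first model. In either model, $\IE(H_j\star H_j)$ lies between two positive multiples of $\norm{m_{H_j}}^2$, by \eqref{prod}. This expectation is the same in both. Hence $\pi(f)-\theta_j=\pi(m_{H_j})\to0$ in both models. The last assertion follows from \eqref{targets}.
\end{proof}

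\paragraph{Why two recruits are needed.}
In missing-data problems the usual positivity condition would be $\inf_x\IP_x[\xi\ge1]>0$. It does not suffice here.

\begin{proposition}\label{p2}
There are two block models that satisfy (K) and (R2) for some $\delta>0$, have $\IP_x[\xi\ge1]\ge1/3$ for all $x$, and have seeds as in Proposition~\ref{p1}, such that the tree, outcomes and degrees have the same law in both, but the values of $\mu$ differ.
\end{proposition}

\begin{proof}
Take six blocks $(z,y)\in\{-1,0,1\}\times\{-1,1\}$. Put $w=1+z/14$ and $v=1+z/2+yz/4$. Let the block lengths be proportional to $M(0,y)=1$ and $M(z,y)=w(w+v)/4$ for $z\ne0$, and let
\[
 \kappa\big((z,y),(z',y')\big)=\frac{1+zz'/2}{2w(z)w(z')}.
\]
Define $\nu(0,y)=1/4$ and $\nu(z,y)=(w+v)/16$ for $z\ne0$. This is a probability distribution under which $z$ has mean $1/7$. It follows that the degree is constant and that
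\[
 P\big((z,y),(z',y')\big)=\frac{1+zz'/2}{w(z)}\,\nu(z',y').
\]
A participant with $z=0$ recruits two people. A participant with $z\ne0$ recruits one with probability $w/(w+v)\ge1/3$, and otherwise nobody. Let the seed have law $\nu$.

Under $\nu$, the sign $y$ is fair and independent of $\xi$, which equals $0,1,2$ with probabilities $1/4,1/4,1/2$. Given $y$ and $\xi=2$, the recruits are independent with law $\nu$. Given $y$ and $\xi=1$, the value $z=\pm1$ has probability $w(z)/2$, so the recruit again has law $\nu$. The tree is therefore a supercritical Galton--Watson tree marked with independent fair signs. Hence the outcomes $(1+y)/2$ and $(1-y)/2$ give data with the same law. Their means differ, since $\sum_{z,y}yM(z,y)=1/56$.
\end{proof}

\paragraph{Consequences for RDS.}
Modify this example by letting every participant with $z\ne0$ recruit two people with probability $\eps>0$, and otherwise behave as before. Theorem~\ref{t3} then applies. By the theorem of \citet{Kesten1966}, the block proportions converge on survival to the left Perron vector of the positive mean matrix. The frequencies of the four recruiter--recruit pairs of outcomes therefore converge, to limits that are continuous in $\eps$ and equal $1/4$ at $\eps=0$. As degrees are constant, these limits determine those of the estimators of \citet{Salganik2004}, \citet{Heckathorn2007} and \citet{Volz2008}, which tend to $1/2\ne\mu$ as $\eps\to0$. For small $\eps$ all three estimators are thus inconsistent, whereas $\hat\mu_t$ is $\sqrt N$-consistent.

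Coupons are commonly limited in order to reduce differential recruitment. Our results show that branching also carries the information needed to correct it, and that two coupons are enough for this. Theorem~\ref{t2} shows, however, that no estimator can guarantee an error that is polynomially small in $N$ without further structure. We have assumed throughout that recruits are random contacts and that degrees are reported correctly. Biases arising from a failure of these assumptions are not removed.

\paragraph{Open problems.}
\begin{enumerate}
\item[(1)] For graphons of finite rank, what is the efficient asymptotic variance, and how should confidence intervals be formed? We have used only one family of mass-transport identities, and others should reduce the variance.
\item[(2)] Suppose that $b$ vanishes on part of the population. Propositions~\ref{p1} and~\ref{p2} leave open exactly which models are identifiable, and what the sharp bounds on $\mu$ are for the others.
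\end{enumerate}

\end{document}
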